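\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hx}{\hat{x}}
\newcommand{\eps}{\epsilon}
\newcommand{\n}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{asmp}{Assumption}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\title{Fewer Lemmas, Same Quality -- A Short Proof that ARock Asymptotically Matches Its Synchronous Counterpart}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

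\begin{abstract}
ARock finds a fixed point of an operator by updating random blocks of a shared vector with outdated information. Hannah and Yin proved that, for a contraction, it needs asymptotically no more work than the synchronous method, even under random delays that have no upper bound. Their proof estimates the effect of the delay twice, carries two infinite sequences of free parameters, and balances them by asymptotic expansion.

We give a proof of about one page. The contraction inequality is first rewritten so that a single triangle inequality moves it from the outdated point to the current one. No parameter sequences remain to be balanced. The argument recovers their theorem with its explicit constants, and it gives a larger step size and a better rate.
\end{abstract}

\section{Introduction}

An asynchronous solver saves the time that its nodes would spend waiting for each other, but it computes its updates from stale data. The saving is useful only if stale updates make nearly as much progress as fresh ones. The main theorem of Hannah and Yin \cite[Theorems 1 and 2]{HY} shows that they do, for the ARock algorithm \cite{PXYY} applied to a contraction with many blocks. This paper gives a short, self-contained proof of that theorem.

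\subsection{Main argument}

Let $T$ be an $r$-contraction with fixed point $0$, and put $S=I-T$ and $\mu=1-r^2$. The proof has three steps.

\begin{enumerate}
\item The inequality $\n{Ty}\le r\n{y}$ is equivalent to $\n{Sy-\mu y}\le r\n{Sy}$. Outside the residual $Sy$, the point $y$ now occurs only once. The triangle inequality replaces that occurrence of the stale point by the current iterate.
\item The price depends on the distance between the two points. Minkowski's inequality and Cauchy--Schwarz bound its mean square in terms of past steps.
\item Substituting these two bounds into the Lyapunov function gives the rate $1-\eta\mu/m$, for step size $\eta$ and $m$ blocks. The delays enter only through the upper limit on $\eta$.
\end{enumerate}
The simplification comes from the first step. The other two follow the method of \cite{PXYY,HY16,HY}.

\subsection{The ARock algorithm}

Let $\HH=\HH_1\times\dots\times\HH_m$ be a product of real separable Hilbert spaces. Let $T:\HH\to\HH$ be $r$-Lipschitz, where $0<r<1$, and let $x^*$ be its fixed point. Put $S=I-T$, and write $S_ix$ for the orthogonal projection of $Sx$ onto block $i$. Throughout,
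\[
\mu=1-r^2,\qquad \rho=1-\frac{\mu}{m}.
\]

\begin{defn}[ARock]
Fix $x^0\in\HH$, and set $x^k=x^0$ for $k<0$. Given step sizes $\eta^k\ge0$, blocks $i(k)$, and \textbf{delay vectors} $\vec j(k)=(j(k,1),\dots,j(k,m))$ of nonnegative integers, ARock computes
\[
x^{k+1}=x^k-\eta^kS_{i(k)}\hx^k,\qquad
\hx^k=\bigl(x_1^{k-j(k,1)},\dots,x_m^{k-j(k,m)}\bigr).
\]
The \textbf{current delay} is $j(k)=\max_i j(k,i)$.
\end{defn}

\subsection{Setup}

The probabilistic model is that of \cite{HY}. Let
\[
\cG^k=\sigma(x^0,\dots,x^k),\qquad
\cF^k=\sigma\bigl(x^0,\dots,x^k,\vec j(0),\dots,\vec j(k)\bigr).
\]

\begin{asmp}[Random blocks]\label{a:block}
The $i(k)$ are IID and uniform on $\{1,\dots,m\}$, with $i(k)$ independent of $\cF^k$.
\end{asmp}

\begin{asmp}[Stochastic delays]\label{a:delay}
The $\vec j(k)$ are IID, with $\vec j(k)$ independent of $\cG^k$.
\end{asmp}

Under Assumption~\ref{a:delay}, the size of the delays is measured by
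\[
P_l=\PP[j(k)\ge l],\qquad
M_1=\sum_{l\ge1}P_l\,\rho^{-l/2},\qquad
M_2=\sum_{l\ge1}P_l^{1/2}\rho^{-l/2}.
\]
Note that $M_1\le M_2$. We need $M_1$ only to compare our result with \cite{HY}.

\subsection{Lyapunov functions}

As in \cite{PXYY,HY16,HY}, we measure progress by
\begin{equation}\label{eq:xi}
\xi^k=\n{x^k-x^*}^2+\frac1m\sum_{l\ge1}c_l\n{x^{k+1-l}-x^{k-l}}^2,\qquad c_l\ge0.
\end{equation}
The terms with $l>k$ vanish, so the sum is finite and $\xi^0=\n{x^0-x^*}^2$. Suppose that $\EE[\xi^{k+1}\mid\cG^k]\le R\,\xi^k$ for all $k$, with a constant \textbf{rate} $R\in(0,1)$. Then $\EE\n{x^k-x^*}^2\le R^k\n{x^0-x^*}^2$. Counting $m$ updates as one epoch, the \textbf{iteration complexity} $I(\eps)$ is defined by $R^{mI(\eps)}=\eps$, for $0<\eps<1$. Since $1-R\le\ln(1/R)\le(1-R)/R$, it satisfies
\begin{equation}\label{eq:I}
\frac1{m(1-R)}-\frac1m\ \le\ \frac{I(\eps)}{\ln(1/\eps)}\ \le\ \frac1{m(1-R)}.
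\end{equation}

\subsection{Structure of the paper}

Section~\ref{s:results} states the result for a constant step size and discusses earlier work. Section~\ref{s:stoch} proves the full version and deduces the statements of \cite{HY}. Section~\ref{s:det} applies the same argument to deterministic delays.

\section{New results}\label{s:results}

\subsection{Iteration complexity for ARock}

The benchmark is the method without delays. Its optimal worst-case rate is $\rho$, attained at step size $1$ \cite[Proposition 6]{HY}, which corresponds to about $\mu^{-1}\ln(1/\eps)$ epochs. Define
\[
\eta_*=\Bigl(1+\frac{2M_2}{\sqrt m}\Bigr)^{-1},\qquad
\eta_1=\Bigl(1+\frac{\sqrt\mu\,M_1+2M_2}{\sqrt m}\Bigr)^{-1}\le\eta_*.
\]
The second is the step size of Hannah and Yin.

\begin{thm}[Linear convergence for stochastic delays]\label{t:main}
Suppose that Assumptions~\ref{a:block} and~\ref{a:delay} hold and $M_2<\infty$. There are coefficients $c_l$ such that every constant step size $0<\eta\le\eta_*$ gives
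\begin{equation}\label{eq:main}
\EE[\xi^{k+1}\mid\cG^k]\le\Bigl(1-\frac{\eta(1-r^2)}m\Bigr)\xi^k,\qquad
I(\eps)\le\frac{\ln(1/\eps)}{\eta(1-r^2)}.
\end{equation}
In particular, if $M_2=\cO(m^q)$ with $0\le q<1/2$, and $\eta_1\le\eta\le\eta_*$, then as $m\to\infty$,
\begin{equation}\label{eq:asym}
\EE[\xi^{k+1}\mid\cG^k]\le\Bigl(1-\frac{1-r^2}m+\cO(m^{q-3/2})\Bigr)\xi^k,\qquad
I(\eps)=\bigl(1+\cO(m^{q-1/2})\bigr)\frac{\ln(1/\eps)}{1-r^2}.
\end{equation}
\end{thm}

The case $\eta=\eta_1$ of \eqref{eq:asym} is \cite[Theorem 1]{HY}. Its quantitative form, \cite[Theorem 2]{HY}, is recovered in Section~\ref{s:constants}. The bound \eqref{eq:main} holds for every $m$: at step size $\eta_*$, the delays multiply $\mu^{-1}\ln(1/\eps)$ by at most $1+2M_2/\sqrt m$.

\subsection{Related work}

Peng, Xu, Yan and Yin \cite{PXYY} introduced ARock and analyzed it under bounded delays, adding weighted past steps to the error. In \cite{HY16}, Hannah and Yin extended this device to unbounded delays for nonexpansive operators. One of their step size limits is $(1+2m^{-1/2}\sum_lP_l^{1/2})^{-1}$, which is $\eta_*$ at $r=1$. The Lyapunov function \eqref{eq:xi} and the telescoping of $x^k-\hx^k$ come from these papers.

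The closest work is \cite{HY}. From it we take the recursion for the coefficients and the weights $w_l$ used below, which arise there from optimizing the first of its two parameter sequences. We use none of its lemmas. Its second delay estimate, its second parameter sequence, and the resulting trade-off between step size and rate have no counterpart in our proof.

Feyzmahdavian and Johansson \cite{FJ} later analyzed ARock for delays bounded by $\tau$, using two auxiliary lemmas and a general theorem on delayed sequences. They obtain the rate $1-\mu/(m(1+6\Gamma))$, where $\Gamma=\tau/m+\sqrt{\tau/m}$; see also \cite[Remark 2]{WLMJ}. Their bound permits $\tau=o(m)$, which Theorem~\ref{t:main} does not give. It does not cover the unbounded delays of \cite{HY}. Carson and Ma \cite{CM} treat positive definite linear systems, also with bounded delays. Wu, Liu, Magn\'usson and Johansson \cite{WLMJ} remove the dependence of the step size on the delays, but for a different algorithm that requires consistent reads.

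The identity \eqref{eq:disk} below is classical. It describes an Apollonius sphere or, equivalently, the image of a disk under inversion. Ryu, Hannah and Yin \cite{RHY} use such inversions systematically to study fixed-point iterations. Our contribution is to apply the identity before accounting for the delay.

\section{Analysis of ARock under stochastic delays}\label{s:stoch}

The full version of Theorem~\ref{t:main} allows random step sizes and a range of coefficients. Put
\[
\theta=\frac{M_2}{\sqrt m},\qquad w_l=\sqrt{mP_l\rho^l}.
\]

\begin{thm}[Linear convergence for stochastic delays, full version]\label{t:full}
Suppose that Assumptions~\ref{a:block} and~\ref{a:delay} hold and $M_2<\infty$. Let the coefficients $c_l\ge0$ and the $\cF^k$-measurable step sizes $\eta^k\ge0$ satisfy
\begin{equation}\label{eq:cond}
w_l+c_{l+1}\le\rho c_l\quad(l\ge1),\qquad\quad
\eta^k\Bigl(1+\theta+\frac{c_1}m\Bigr)\le1.
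\end{equation}
Then, with $\bar\eta^k=\EE[\eta^k\mid\cG^k]$,
\[
\EE[\xi^{k+1}\mid\cG^k]\le\Bigl(1-\frac{\bar\eta^k\mu}m\Bigr)\xi^k.
\]
\end{thm}

From here on, we translate the origin so that $x^*=0$.

\subsection{The cross term}

\begin{rem}[Strategy]
We need a lower bound on $\ip{x^k,S\hx^k}$. The usual form of contractivity is $2\ip{y,Sy}\ge\n{Sy}^2+\mu\n y^2$. In \cite{HY}, the point $y=\hx^k$ is replaced by $x^k$ first in the inner product and then in $\n y^2$. The second replacement leaves an error proportional to $\n{x^k}^2$, which degrades the rate. Completing the square in $y$ merges the two replacements, and that error never appears.
\end{rem}

\begin{lem}[Stale residuals]\label{l:cross}
For all $x,y\in\HH$ and $0<t\le1$,
\[
2\ip{x,Sy}\ \ge\ \mu\n x^2+(1-t)\n{Sy}^2-\frac1t\n{x-y}^2.
\]
\end{lem}

\begin{proof}
Write $s=Sy$ and $d=\n{x-y}$. Expanding both sides shows that
\begin{equation}\label{eq:disk}
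r^2\n s^2-\n{s-\mu y}^2=\mu\bigl(r^2\n y^2-\n{y-s}^2\bigr).
\end{equation}
The right side is nonnegative because $y-s=Ty$. Hence $\n{s-\mu y}\le r\n s$, and the triangle inequality gives
\[
\n{s-\mu x}\le r\n s+\mu d.
\]
Square this, subtract $r^2\n s^2$, and divide by $\mu$:
\[
\n s^2-2\ip{x,s}+\mu\n x^2\ \le\ 2r\n s\,d+\mu d^2\ \le\ t\n s^2+\Bigl(\frac{r^2}t+\mu\Bigr)d^2.
\]
Finally, $r^2/t+\mu\le(r^2+\mu)/t=1/t$.
\end{proof}

\subsection{Linear convergence}

\begin{proof}[Proof of Theorem~\ref{t:full}]
Fix $k$, and write $\eta=\eta^k$, $s=S\hx^k$ and $\Delta_l=\n{x^{k+1-l}-x^{k-l}}$. Averaging over the block $i(k)$ gives
\[
m\,\EE[\xi^{k+1}\mid\cF^k]
=m\n{x^k}^2-2\eta\ip{x^k,s}+\eta^2\Bigl(1+\frac{c_1}m\Bigr)\n s^2+\sum_lc_{l+1}\Delta_l^2.
\]
Apply Lemma~\ref{l:cross} with $x=x^k$, $y=\hx^k$ and $t=\eta\theta\le1$.\footnote{If $\eta=0$, then \eqref{eq:step} is immediate. If $\theta=0$, then $\hx^k=x^k$ almost surely; let $t\downarrow0$ in the lemma and omit the middle term of \eqref{eq:step}.} The total coefficient of $\n s^2$ becomes $\eta^2(1+\theta+c_1/m)-\eta$, which is nonpositive by \eqref{eq:cond}. Therefore
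\begin{equation}\label{eq:step}
m\,\EE[\xi^{k+1}\mid\cF^k]\le(m-\eta\mu)\n{x^k}^2+\frac1\theta\n{x^k-\hx^k}^2+\sum_lc_{l+1}\Delta_l^2.
\end{equation}

Let $\Pi_l$ be the orthogonal projection onto the blocks $i$ with $j(k,i)\ge l$. Telescoping in each block gives
\begin{equation}\label{eq:tele}
\n{x^k-\hx^k}=\Bigl\lVert\sum_{l=1}^{j(k)}\Pi_l(x^{k+1-l}-x^{k-l})\Bigr\rVert\le\sum_l\mathbf 1_{\{j(k)\ge l\}}\Delta_l.
\end{equation}
Given $\cG^k$, each $\Delta_l$ is fixed and the $l$th indicator has $L^2$ norm $P_l^{1/2}$. By Minkowski's inequality and then Cauchy--Schwarz,
\[
\EE\bigl[\n{x^k-\hx^k}^2\bigm|\cG^k\bigr]
\le\Bigl(\sum_lP_l^{1/2}\Delta_l\Bigr)^2
\le M_2\sum_lP_l^{1/2}\rho^{l/2}\Delta_l^2
=\theta\sum_lw_l\Delta_l^2.
\]
Now condition \eqref{eq:step} on $\cG^k$ and use $w_l+c_{l+1}\le\rho c_l$:
\[
\EE[\xi^{k+1}\mid\cG^k]\le\Bigl(1-\frac{\bar\eta^k\mu}m\Bigr)\n{x^k}^2+\frac\rho m\sum_lc_l\Delta_l^2.
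\]
Since $\bar\eta^k\le1$, we have $\rho\le1-\bar\eta^k\mu/m$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Take $c_i=\sum_{l\ge i}w_l\rho^{i-1-l}$.\footnote{These coefficients are all positive when the delay is unbounded. Like those constructed in \cite{HY}, they vanish beyond the largest possible delay otherwise. At step size $\eta_1$, adding $\sqrt{m\mu}\,M_1\rho^{i-1}$ to $c_i$ preserves \eqref{eq:cond} and makes every coefficient positive, unless there are no delays at all. In that case $\xi^k=\n{x^k-x^*}^2$, as in \cite[Remark 5]{HY}.} Then $\rho c_i=w_i+c_{i+1}$ and $c_1=m\theta$, so \eqref{eq:cond} says exactly that $\eta\le\eta_*$. Theorem~\ref{t:full} and \eqref{eq:I} give \eqref{eq:main}. If also $\eta\ge\eta_1$, then $1\le1/\eta\le1+3\theta$. Thus $\eta=1+\cO(m^{q-1/2})$ when $M_2=\cO(m^q)$, and \eqref{eq:asym} follows from \eqref{eq:main} and \eqref{eq:I}.
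\end{proof}

\subsection{The constants of Hannah and Yin}\label{s:constants}

We check that Theorem~\ref{t:full} contains \cite[Theorem 2]{HY}, with the Lyapunov function constructed there. Put $a=\sqrt{\mu/m}\,M_1$, which is $1/\eta_2$ in their notation. For $\cG^k$-measurable step sizes $\eta^k\le\eta_1$, their result is $\EE[\xi^{k+1}\mid\cG^k]\le R(\eta^k)\xi^k$, where
\[
R(\eta)=1-\frac{\eta\mu}m(1-a\eta),\qquad
c_i=\sum_{l\ge i}\bigl(1+\sqrt{\mu P_l}\bigr)w_l\,\rho^{i-1-l}.
\]
These coefficients satisfy $\rho c_i-c_{i+1}\ge w_i$ and $c_1/m=\theta+a$. So \eqref{eq:cond} holds precisely when $\eta^k\le(1+a+2\theta)^{-1}=\eta_1$. Theorem~\ref{t:full} then gives the rate $1-\eta^k\mu/m\le R(\eta^k)$, as required.

The rest of their theorem expands $R(\eta_1)$ when $M_2=\cO(m^q)$ and $0\le q<1/2$. Since $a\le\theta$,
\[
\eta_1(1-a\eta_1)=\frac{1+2\theta}{(1+a+2\theta)^2}=1-2(a+\theta)+\cO(\theta^2).
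\]
Together with \eqref{eq:I}, this yields their expansions
\begin{equation}\label{eq:HY}
R(\eta_1)=\rho+\frac{2\mu}m(a+\theta)(1+o(1)),\qquad
I(\eps)=\bigl(1+2(a+\theta)+o(m^{q-1/2})\bigr)\frac{\ln(1/\eps)}\mu.
\end{equation}
Our bound \eqref{eq:main} lowers the penalty $2a+2\theta$ to $a+2\theta$ at the same step size, and to $2\theta$ at step size $\eta_*$, with no remainder term.

\begin{rem}[Misprints]
In four places the printed statement in \cite{HY} differs from what is proved there, and we have followed the proof. Formula (2.23) of that paper omits the exponent $-1$ in $\eta_1$. Its coefficient formula (3.1) contains $P_l^{-1/2}$ and diverges; the coefficients above are the ones its parameter choices produce. Its expansion of the rate has $\mu^{3/2}$ in place of the factor $\mu$ in \eqref{eq:HY}. Finally, its step size is $\cF^k$-measurable in the statement but $\cG^k$-measurable in the proof. Theorem~\ref{t:full} handles both cases through $\bar\eta^k$.
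\end{rem}

\section{Deterministic unbounded delays}\label{s:det}

Inequality \eqref{eq:step} uses nothing about the law of the delays. It holds for any $\theta>0$ with $\eta^k(1+\theta+c_1/m)\le1$. Letting $\theta$ depend on the current delay gives the counterpart of \cite[Theorem 3]{HY}, with the geometric weights used there.

\begin{thm}[Linear convergence for deterministic delays]
Suppose that Assumption~\ref{a:block} holds and that the delay vectors form an arbitrary deterministic sequence. Fix $0<\gamma<\rho$, and put $\beta=m^{-1/2}/(\rho-\gamma)$ and $c_l=m\beta\gamma^l$. If $\eta^k$ is $\cF^k$-measurable and
\[
0\le\eta^k\le\bigl(1+\beta(1+\gamma^{-j(k)})\bigr)^{-1},
\]
then $\EE[\xi^{k+1}\mid\cF^k]\le(1-\eta^k\mu/m)\,\xi^k$.
\end{thm}

\begin{proof}
Take $\theta=\beta\gamma^{-j(k)}$. Since $c_1/m\le\beta$, inequality \eqref{eq:step} applies. We have $\rho c_l-c_{l+1}=\sqrt m\,\gamma^l$ and $\sum_{l=1}^{j(k)}\gamma^{-l}\le\gamma^{-j(k)}/(1-\gamma)\le\sqrt m\,\theta$. By \eqref{eq:tele} and Cauchy--Schwarz,
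\[
\n{x^k-\hx^k}^2\le\Bigl(\sum_{l=1}^{j(k)}\gamma^{-l}\Bigr)\sum_l\gamma^l\Delta_l^2\le\theta\sum_l(\rho c_l-c_{l+1})\Delta_l^2.
\]
Substitute this into \eqref{eq:step} and use $\rho\le1-\eta^k\mu/m$.
\end{proof}

For example, fix $b,c>0$ and $0<q<1/2$, and let $\gamma=\rho-cm^{-q}$, which is positive for large $m$. If all delays are at most $bm^q+\cO(1)$, then $\gamma^{-j(k)}\le e^{bc}+o(1)$. The largest permitted step sizes therefore give
\[
I(\eps)\le\Bigl(1+\frac{1+e^{bc}+o(1)}c\,m^{q-1/2}\Bigr)\frac{\ln(1/\eps)}{1-r^2}.
\]
The corresponding bound in \cite{HY} has $3+\frac32e^{bc}$ in place of $1+e^{bc}$.

\begin{thebibliography}{9}

\bibitem{HY}
R.~Hannah and W.~Yin, ``More iterations per second, same quality -- why asynchronous algorithms may drastically outperform traditional ones,'' arXiv:1708.05136, 2017.

\bibitem{PXYY}
Z.~Peng, Y.~Xu, M.~Yan, and W.~Yin, ``ARock: an algorithmic framework for asynchronous parallel coordinate updates,'' \emph{SIAM Journal on Scientific Computing}, vol.~38, 2016. arXiv:1506.02396.

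\bibitem{HY16}
R.~Hannah and W.~Yin, ``On unbounded delays in asynchronous parallel fixed-point algorithms,'' \emph{Journal of Scientific Computing}, vol.~76, 2018. arXiv:1609.04746.

\bibitem{FJ}
H.~R.~Feyzmahdavian and M.~Johansson, ``Asynchronous iterations in optimization: new sequence results and sharper algorithmic guarantees,'' \emph{Journal of Machine Learning Research}, vol.~24, 2023. arXiv:2109.04522.

\bibitem{WLMJ}
X.~Wu, C.~Liu, S.~Magn\'usson, and M.~Johansson, ``Delay-agnostic asynchronous coordinate update algorithm,'' in \emph{Proceedings of the 40th International Conference on Machine Learning}, PMLR 202, 2023. arXiv:2305.08535.

\bibitem{CM}
E.~Carson and Y.~Ma, ``Asynchronous Jacobi and randomized Gauss--Seidel methods in shared and distributed memory: a unified convergence-rate analysis,'' arXiv:2609.15605, 2026.

\bibitem{RHY}
E.~K.~Ryu, R.~Hannah, and W.~Yin, ``Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry,'' \emph{Mathematical Programming}, vol.~194, 2022. arXiv:1902.09788.

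\end{thebibliography}

\end{document}
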